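# The Logics of Angels and Demons: Satisfiability Is Σ¹₂-Complete and Obstruction Is Inexpressible

Claude

*Autonomous unpublished manuscript*

## Abstract

Catta, Galimullin and Mittelmann introduced three temporal logics for agents that permanently change a weighted graph while a traveller moves through it. A demon removes edges in SDL, an angel adds edges in SCL, and both act in SUL. They left satisfiability open, and conjectured that neither SDL nor SUL subsumes Obstruction Logic, where removals last for one round. We settle both questions. For each of the three logics, satisfiability is $\Sigma^1_2$-complete over all models, over trees, and over models with unit costs. Hence none has a sound and complete effective proof system, even with $\omega$-rules. Over finite models, satisfiability is $\Sigma^0_1$-complete. Despite this strength, no SUL formula expresses the basic safety operator of Obstruction Logic, even over finite weighted models.

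## 1 Introduction

A defender who closes network connections during an attack, or an operator who opens new ones, changes a system while it runs. Logics for such agents are needed for two tasks. One is to check a given system against a specification. The other is to reason about specifications themselves: whether they are consistent, and whether one entails another. For static systems the second task is well understood, since CTL and ATL are decidable and have complete axiomatisations [8, 11].

Two approaches to changing systems have grown out of sabotage games [4]. In *Obstruction Logic* (OL) [7], a demon disables edges for a single round. In *Strategic Deconstruction Logic* (SDL), *Strategic Construction Logic* (SCL) and *Strategic Update Logic* (SUL), due to Catta, Galimullin and Mittelmann [6], changes persist. That paper gives model checking algorithms for finite models and names satisfiability as its first direction for further work. It also leaves open whether permanent change can express temporary change. For SUL this looks possible, because an angel can put back whatever the demon removes.

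**Our contribution.** We prove that satisfiability is $\Sigma^1_2$-complete for SDL, SCL and SUL. This remains so over trees, and it remains so over unit-cost models. The lower bound uses only budgets 0 and 1, and never nests one operator of positive budget inside another. It exploits the rule that the graph changes in step with the traveller's movement: the distance from the traveller to a changed edge can serve as a counter. The same construction shows that finite satisfiability is $\Sigma^0_1$-complete and that model checking the tree unfolding of a finite model is undecidable.

We also prove the expressivity conjecture of [6]. The OL formula $\langle\dagger^1\rangle\mathsf Gp$ has no equivalent in SUL, even over finite weighted models. This completes the comparison of the four logics.

## 2 Logics of Permanent and Temporary Change

### 2.1 Models

We recall the setting of [6].

**Definition 1 (Model).** A *model* $\mathcal M=(S,\to,\mathcal V,\mathcal C)$ consists of a non-empty set of states, a serial relation of *edges*, a valuation of atoms, and a cost function $\mathcal C:S\times S\to\mathbb N^+$. It is *unit-cost* if every pair costs 1. A *position* is a pair $(\mathcal M,s)$ with $s\in S$. It is a *tree* if every state is reached from $s$ by exactly one path.

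**Definition 2 (Moves and Strategies).** An *angelic $n$-move* is a set $A$ of non-edges of total cost at most $n$. A *demonic $m$-move* is a set $D$ of edges of total cost at most $m$ such that $\mathcal M\setminus D$ is serial. Empty moves are allowed. In a *round*, the angel $\mathsf a$ and the demon $\mathsf d$ choose moves simultaneously. The traveller then follows an edge of the new model $(\mathcal M\setminus D)\cup A$. A *strategy* assigns a move to each position.

### 2.2 Formulas

**Definition 3 (SUL, SDL and SCL).** The formulas of SUL are
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid \mathsf Q\,\mathsf X\varphi\mid \mathsf Q(\varphi\,\mathsf U\,\varphi)\mid \mathsf Q(\varphi\,\mathsf R\,\varphi).$$
Here $\mathsf Q=\langle\!\langle C\rangle\!\rangle^{n,m}$ specifies a coalition $C\subseteq\{\mathsf a,\mathsf d\}$, a budget $n$ for the angel, and a budget $m$ for the demon. It says that the members of $C$ have strategies under which the temporal formula holds for all strategies of the other agents and all choices of the traveller. Recall that $\varphi\,\mathsf R\,\psi$ requires $\psi$ up to and including the first position satisfying $\varphi$, and forever if there is none.

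SDL uses only the quantifiers $\langle\mathsf d^m\rangle:=\langle\!\langle\mathsf a,\mathsf d\rangle\!\rangle^{0,m}$. SCL uses only $\langle\mathsf a^n\rangle:=\langle\!\langle\mathsf a,\mathsf d\rangle\!\rangle^{n,0}$.

With both budgets zero we get the path quantifier $\mathsf A$ of CTL. We write $\Box\varphi:=\mathsf{AX}\varphi$, $\Diamond\varphi:=\neg\Box\neg\varphi$ and $\mathsf G\varphi:=\bot\,\mathsf R\,\varphi$. The OL quantifier $\langle\dagger^m\rangle$ is read like $\langle\mathsf d^m\rangle$, except that removed edges return after each move of the traveller.

### 2.3 Fixed Points

A *$C$-move* consists of a move for each member of $C$. A *reply* consists of moves for the other agents and a step of the traveller. Let $\mathrm{Pre}_{\mathsf Q}(Z)$ be the set of positions at which some $C$-move leads into $Z$ under every reply. Let $[\![\varphi]\!]$ be the set of positions satisfying $\varphi$.

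**Lemma 1.** We have $[\![\mathsf Q\,\mathsf X\varphi]\!]=\mathrm{Pre}_{\mathsf Q}([\![\varphi]\!])$. The set $[\![\mathsf Q(\varphi\,\mathsf U\,\psi)]\!]$ is the least solution of (1), and $[\![\mathsf Q(\varphi\,\mathsf R\,\psi)]\!]$ is the greatest solution of (2):
$$Z=[\![\psi]\!]\cup([\![\varphi]\!]\cap\mathrm{Pre}_{\mathsf Q}(Z)),\tag{1}$$
$$Z=[\![\psi]\!]\cap([\![\varphi]\!]\cup\mathrm{Pre}_{\mathsf Q}(Z)).\tag{2}$$
The same holds if strategies have perfect recall.

The proof is the usual one for ATL [1] and is given in the Technical Appendix. In particular, memoryless and perfect recall semantics agree, as conjectured in [6].

## 3 Expressivity

Let $\mathit{Safe}:=\langle\dagger^1\rangle\mathsf Gp$.

**Theorem 1.** For every SUL formula $\varphi$, there is a finite pointed model on which $\varphi$ and $\mathit{Safe}$ disagree. All its edges cost 1, although its non-edges may cost more. If $\varphi$ is in SDL, the model can be taken to be unit-cost.

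The difficulty is that an until or release operator can change unboundedly many edges, while its subformulas monitor the changes. We build a family of models that is closed under all affordable changes. In this family, each formula eventually depends only on how far the traveller is from the leaves.

**Gadgets.** Fix $b\ge1$ bounding the budgets in $\varphi$.

**Definition 4 (Gadget).** A *gadget of level 0* is a single state with a loop, called a *leaf*, which is also its *entry*. It is *plain* if $p$ holds there, and *special* otherwise.

A *gadget of level $i\ge1$* has an *entry* and a *gate*, both satisfying $p$, with an edge from the entry to the gate. It also has countably many disjoint gadgets of level $i-1$, its *children*. The pair from the gate to the entry of a child is a *link*. A link is *on* if it is an edge, and *off* otherwise. We require the following.

- **(G1)** Every plain gadget of level $i-1$ has infinitely many isomorphic copies among the children whose links are on.
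- **(G2)** Only finitely many children are special or have their link off.
- **(G3)** If $i$ is even, at most two children are special.

The gadget is *plain* if at most one child is special, and *special* otherwise. There are no further edges, and atoms other than $p$ are false. Links, edges from entries to gates, and the loops at leaves cost 1. All other pairs cost $b+1$.

Plainness counts special children whether their links are on or off. Up to isomorphism, a gadget is determined by the finite list of children in (G2) and the status of their links. By induction, each level has countably many isomorphism types, and every finite list that respects (G3) is realised.

Seriality protects the edges leaving entries and leaves. So with budgets at most $b$, the only available changes are to switch links on or off. By (G1), switching off finitely many links is always legal. By induction on the level, switching a link anywhere in a gadget yields a gadget of the same level, and keeps it plain or special as it was.

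Consider positions $(\mathcal G,u)$, where $\mathcal G$ is a gadget and $u$ is any of its states. The *height* of the position is $2i$ if $u$ is the entry of a subgadget of level $i$, and $2i-1$ if it is the gate. A round played at positive height lowers the height by one. The *cone* of the position consists of $u$ and everything below it, including children whose links are off.

**Lemma 2.** The truth of a formula with budgets at most $b$ at $(\mathcal G,u)$ depends only on the isomorphism type of the cone.

*Proof.* Call a set of positions *local* if membership depends only on that type. Local sets are closed under complements and arbitrary unions. By Lemma 1 and transfinite iteration, it suffices to show that $\mathrm{Pre}_{\mathsf Q}$ preserves locality.

Let $Z$ be local, and take two positions with isomorphic cones. Suppose a $C$-move at the first guarantees $Z$. Copy the part of this move that lies in the cone to the second position. Given any reply there, copy its part in the cone back to the first position. The two outcomes have isomorphic cones, so both lie in $Z$. ∎

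**Lemma 3.** For every formula $\chi$ with budgets at most $b$, there is an $h$ such that, for each $k\ge h$, all positions of height $k$ agree on $\chi$.

*Proof.* Call a set *constant at $k$* if it contains all or none of the positions of height $k$. If $Z$ is constant at $k$, then $\mathrm{Pre}_{\mathsf Q}(Z)$ is constant at $k+1$.

We use induction on $\chi$. Atoms are constant at positive heights, and the Boolean and next-time cases follow at once.

Let $\chi$ be an until or release formula with quantifier $\mathsf Q=\langle\!\langle C\rangle\!\rangle^{n,m}$, and put $Z=[\![\chi]\!]$. Choose $h\ge1$ such that both arguments of $\chi$ are constant at each height $k\ge h$. By (1) or (2), at each such height either $Z$ is constant or it agrees with $\mathrm{Pre}_{\mathsf Q}(Z)$. Thus, if $Z$ is constant at one height $k\ge h$, it is constant at every greater height.

Suppose for a contradiction that $Z$ is constant at no height $k\ge h$. Then
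$$Z\text{ agrees with }\mathrm{Pre}_{\mathsf Q}(Z)\text{ at all heights }k\ge h.\tag{3}$$
Fix an even $i$ with $2i\ge h$. Call a gadget *won* if the position at its entry lies in $Z$. By Lemma 2, this does not depend on any surrounding gadget.

*Every plain gadget of level $j\ge i$ is won.* Suppose one is not, and consider any position of height $2j+1$. By (G1), each $C$-move leaves some linked copy of that gadget untouched, together with its link. The other agents do nothing and the traveller enters this copy. By (3), $Z$ is empty at height $2j+1$, contrary to our assumption.

We now distinguish two cases.

*Case 1: $\mathsf d\in C$ and $m\ge1$, and either $\mathsf a\in C$ or $n=0$.* Take any gadget of level $i+2$. By (G3) it has at most two special children. The traveller needs two rounds to get from its entry to a child. In these rounds the angel does nothing, and the demon switches off any links to special children, one per round. The traveller then enters a plain child, which is won. By (3), every gadget of level $i+2$ is won. So $Z$ is constant at height $2i+4$, a contradiction.

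*Case 2: otherwise.* Then either (a) the coalition cannot switch links off, or (b) it can, but $C=\{\mathsf d\}$ and $n\ge1$.

Since $Z$ is not constant at height $2i$, some gadget $Y$ of level $i$ is not won. It must be special. As $i+1$ is odd, there is a gadget $Y'$ of level $i+1$ whose special children are $8b+1$ linked copies of $Y$. This gadget is special. Let $Y''$ be a gadget of level $i+2$ whose only special child is $Y'$. The link to $Y'$ is on in case (a) and off in case (b).

The gadget $Y''$ is plain, hence won. By (3), the coalition can keep the play in $Z$ for four rounds from its entry. Let the other agents do nothing, except that in case (b) the angel switches on the link to $Y'$ in round two. The demon cannot cancel this in the same round, since the link was not an edge when the round began.

In both cases the traveller can enter $Y'$ in round two and reach its gate in round three. Over four rounds the coalition switches at most $8b$ links. So in round four some copy of $Y$ is untouched, together with its link. The traveller enters it and leaves $Z$, a contradiction. ∎

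*Proof of Theorem 1.* At the entry of a plain gadget, $\mathit{Safe}$ holds. At each gate the demon disables the link to the special child, if there is such an edge, and the traveller ends at a plain leaf.

Let $B_0$ be the special leaf. Let $B_i$ have exactly two special children, both linked copies of $B_{i-1}$. At the entry of $B_i$, $\mathit{Safe}$ fails, because at every gate one of the two links remains available.

By Lemma 3, for large $i\ge1$ the formula $\varphi$ has the same value on $B_i$ as on a plain gadget of level $i$. So $\varphi$ and $\mathit{Safe}$ disagree on some gadget $\mathcal G$ of level $i$.

It remains to make $\mathcal G$ finite. Let $\mathcal K$ be the class of serial models built as in Definition 4 up to level $i$, but without (G1)–(G3). This class is closed under moves with budgets at most $b$. Regard its members as rooted trees of height $2i$ that include the unlinked children. One unary predicate records $p$, and another records whether the incoming link is on. Membership in $\mathcal K$ is a first-order property of these trees.

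In a member of $\mathcal K$, the traveller reaches a leaf within $2i$ rounds and stays there. At a leaf, every formula with budgets at most $b$ depends only on $p$, and until and release formulas are equivalent to their second arguments. Hence each such subformula of $\varphi$ is equivalent to its $2i$-fold unfolding by (1) or (2).

Each next-time operator quantifies over at most $2b$ links and one state. The changed links can be named by variables, and legality of a move is first-order. Thus $\varphi$ is equivalent over $\mathcal K$ to a first-order sentence. So is $\mathit{Safe}$, by unfolding $2i$ rounds. There is therefore a sentence, say of quantifier rank $r$, stating that a tree belongs to $\mathcal K$ and that the two formulas disagree on it.

Prune $\mathcal G$ from the leaves upwards. At each node, sort the child subtrees into the finitely many classes of rooted trees with the same rank-$r$ theory. Whenever a class has more than $r$ members, keep only $r$ of them. The standard Ehrenfeucht–Fraïssé composition argument [13] shows that the rank-$r$ theory is preserved: in $r$ rounds at most $r$ child subtrees are visited, and each can be matched with a fresh equivalent one. The resulting finite model is as required.

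Finally, SDL and OL do not depend on the costs of non-edges. For $\varphi$ in SDL, we may reset these costs to 1. ∎

**The Complete Picture.** It is shown in [6] that OL and SCL are incomparable, and that OL subsumes neither SDL nor SUL. Theorem 1 supplies the two missing directions. Hence OL is incomparable with each of the three logics.

## 4 Satisfiability

A formula is *satisfiable* over a class of pointed models if it holds in one of them. Completeness refers to computable many-one reductions.

**Theorem 2.** For each of SDL, SCL and SUL, satisfiability is $\Sigma^1_2$-complete over each of the following classes: all models, trees, and unit-cost models.

We begin with the lower bound, treating SDL and SCL together. The *player* is the demon in SDL and the angel in SCL.

**Guessing Machines.** The player will simulate a machine that updates two counters in alternation.

**Definition 5 (Guessing Machine).** A *guessing machine* has finitely many control states, an initial state $q_0$, a finite alphabet $\Sigma$, and a finite non-empty set $\Delta$ of transitions. A transition $(q,\sigma,z,e,q')$ has a source $q$, a letter $\sigma$, a test $z\in\{0,+\}$, an effect $e\in\{-1,0,1,*\}$ and a target $q'$, with $(z,e)\ne(0,-1)$.

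Put $c_{-1}=c_0=0$, and let $\delta_0\notin\Delta$ be a dummy transition with target $q_0$. A *run* on $\sigma_1\sigma_2\ldots$ is a finite or infinite sequence $(\delta_t,c_t)_{t\ge1}$ in $\Delta\times\mathbb N$ such that:

- the source of $\delta_t$ is the target of $\delta_{t-1}$, and its letter is $\sigma_t$;
- its test is $0$ if and only if $c_{t-2}=0$;
- for its effect $e$, we have $c_t=c_{t-2}+e$ if $e\ne*$, and $c_t\ge c_{t-2}$ if $e=*$.

The machine is *universal* if it has an infinite run on every infinite word. It is *simple* if it has one letter and does not use the guessing effect $*$.

We use a theorem of Finkel [9, Theorem 3.9]: it is $\Pi^1_2$-complete to decide whether a real-time Büchi one-counter automaton accepts all infinite words. Such an automaton is nondeterministic. Each transition reads one letter, tests the counter for zero, and changes it by at most one. A run starts with counter zero and accepts if it visits accepting states infinitely often.

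**Lemma 4.** Universality of guessing machines is $\Pi^1_2$-hard. For simple machines, having no infinite run is $\Sigma^0_1$-hard.

*Proof.* Given a real-time Büchi one-counter automaton, simulate it at the odd steps on $\sigma_1\sigma_3\ldots$. The even steps ignore their letters and use the second counter as a deadline. Step 2 guesses, as does every even step that follows a transition into an accepting state. All other even steps decrement the deadline, and block if it is zero.

An infinite run must visit accepting states infinitely often. Conversely, every accepting run can be simulated by making large enough guesses. So the machine is universal exactly when the automaton accepts all words.

For the second claim, take a deterministic two-counter machine, for which halting from zero counters is $\Sigma^0_1$-complete [16]. Simulate each instruction in two steps, and block on halting. ∎

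**Marking a Line.** Fix a guessing machine. A *colour* is an element of $\Gamma=\Delta\times\mathbb Z_4$, and its second component is its *phase*. A *spine label* is an element of $\Sigma\times\{0,\dots,6\}$, and its second component is its *clock*. Put $\kappa^+=\kappa+1$ for $\kappa<6$, and $6^+=3$. Starting from 0, the clock after $t$ steps is congruent to $t$ modulo 4, and the values 0, 1 and 2 occur only once.

Give each colour and each spine label its own atom. Used as a formula, a colour or label says that its atom is the only one of these atoms that holds. Let $\mathit{sp}$ be the disjunction of all spine labels, and call the states satisfying it *spine states*. Let $\sigma$, $\mathit{clk}_\kappa$ and $\mathit{ph}_i$ be the disjunctions of the labels with letter $\sigma$, with clock $\kappa$, and with clock congruent to $i$ modulo 4.

The following CTL abbreviations look along spine states:
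$$\widetilde{\mathbf N}\varphi:=\Box(\mathit{sp}\to\varphi),\qquad \mathbf N\varphi:=\Diamond \mathit{sp}\wedge\widetilde{\mathbf N}\varphi,$$
$$\mathbf F\varphi:=\mathsf A(\Diamond \mathit{sp}\ \mathsf U\ (\mathit{sp}\to\varphi)),\qquad \mathbf G\varphi:=\mathsf A(\neg \mathit{sp}\ \mathsf R\ (\mathit{sp}\to\varphi)).$$
The constructions for the two logics differ only in three definitions.

| | $\heartsuit$ | $m_\gamma$ | $\mathit{out}$ |
|---|---|---|---|
| SDL | $\langle\mathsf d^1\rangle$ | $\neg\Diamond\gamma$ | $\neg \mathit{sp}\wedge\widetilde{\mathbf N}\Diamond \mathit{sp}$ |
| SCL | $\langle\mathsf a^1\rangle$ | $\Diamond\gamma$ | $\neg \mathit{sp}$ |

A spine state carries a *mark* of colour $\gamma$ if it satisfies $m_\gamma$. A move of the player changes at most one pair. It therefore creates at most one mark, and it never erases one.

Define
$$\mathit{mk}:=\neg\heartsuit\mathsf X\,\mathit{out}\ \wedge\bigwedge_{\gamma\in\Gamma}\heartsuit\mathsf X\big(\mathit{out}\vee(\mathit{sp}\wedge m_\gamma\wedge\widetilde{\mathbf N}\mathbf G\neg m_\gamma)\big),$$
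$$\mathit{Line}:=\mathit{clk}_0\wedge\mathbf G\Big(\bigwedge_{\gamma\in\Gamma}\neg m_\gamma\ \wedge\ \Box(\mathit{sp}\vee \mathit{out})\ \wedge\bigwedge_\kappa(\mathit{clk}_\kappa\to\widetilde{\mathbf N}\mathit{clk}_{\kappa^+})\ \wedge\ (\Diamond \mathit{sp}\to \mathit{mk})\Big).$$

**Lemma 5.** Let $(\mathcal M,s_0)\models \mathit{Line}$. The spine states reachable from $s_0$ through spine states form a finite or infinite path $s_0,s_1,\dots$ of distinct states, with no other edges among them. They carry no marks, and their clocks advance from 0. For each $s_t$ with $t\ge1$ and each colour $\gamma$, the player can mark $s_t$ with $\gamma$ by changing one pair of cost 1 from $s_t$ to a $\gamma$-state.

*Proof.* The claims about the absence of marks and about clocks are explicit in $\mathit{Line}$. Let $u$ be one of these states, and suppose it has a spine successor. Fix $\gamma$ and a move witnessing the corresponding conjunct of $\mathit{mk}$ at $u$.

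Some original spine successor $v$ of $u$ is marked after this move. In SCL this holds for every original spine successor. In SDL, the conjunct $\neg\heartsuit\mathsf X\,\mathit{out}$ supplies a remaining successor that fails $\mathit{out}$, and this must be a marked spine state.

Since $v$ was unmarked before, the changed pair leads from $v$ to a $\gamma$-state. In particular, no edge between spine states has changed. Every spine successor of $u$ must now be marked, and so equals $v$. Finally, $\widetilde{\mathbf N}\mathbf G\neg m_\gamma$ shows that $v$ lies on no cycle of spine states. Hence the path has no repetitions. ∎

We call this path the *spine*. Its *word* consists of the letters at $s_1,s_2,\dots$.

The *linear reading* of a formula interprets $\widetilde{\mathbf N}$, $\mathbf N$, $\mathbf F$ and $\mathbf G$ as weak next, strong next, eventually and always along the spine, with labels and marks as atoms. Two facts follow directly from the definitions.

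- **(L1)** As long as the spine successors of every $s_t$ are unchanged, truth at $s_t$ agrees with the linear reading.
- **(L2)** Suppose the spine is infinite and its edges from $s_t$ onwards are present, possibly with further edges. If the four operators occur only positively in a formula, then its truth at $s_t$ implies its linear reading. Indeed, each operator constrains every path, including the spine.

**Runs as Marks.** We record step $r$ of a run by a mark of colour $(\delta_r,\,r\bmod 4)$ at the spine state with index
$$x_r:=r+2+c_r.$$
Since $c_r\ge c_{r-2}-1$, we have
$$x_r>x_{r-2}\qquad\text{and}\qquad x_{t-2}=t+c_{t-2}.\tag{4}$$
So the marks of each counter move strictly forwards, and old marks never need erasing. When the traveller is at $s_t$, the distance to the mark of step $t-2$ is the counter value that step $t$ must test.

**Example 1.** If $c_1,\dots,c_5$ are $1,0,2,0,1$, the marks have indices $4,4,7,6,8$. At $s_4$ the traveller stands on the mark of step 2, so the second counter is zero. At $s_5$ the mark of step 3 is two states ahead, so the first counter is two.

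The two initial values are represented by *initial marks* at $x_{-1}=1$ and $x_0=2$, which we read off the clock:
$$m_{\delta_0,3}:=\mathit{clk}_1,\qquad m_{\delta_0,0}:=\mathit{clk}_2,\qquad m_{\delta_0,1}:=m_{\delta_0,2}:=\bot.$$
From now on we count these among the marks of every run. For $i\in\mathbb Z_4$, put
$$m_i:=\bigvee_{\delta\in\Delta\cup\{\delta_0\}}m_{\delta,i},\qquad \mathit{last}_i:=m_i\wedge\widetilde{\mathbf N}\mathbf G\neg m_i.$$
Tests and effects are expressed by
$$\mathbf T_0\varphi:=\varphi,\qquad \mathbf T_+\varphi:=\mathbf{NF}\varphi,\qquad \mathbf J_e\varphi:=\mathbf N^{2+e}\varphi\ \ (e\ne*),\qquad \mathbf J_*\varphi:=\mathbf{NNF}\varphi.$$
Let $\mathit{step}$ be the disjunction of the formulas
$$\mathit{ph}_i\ \wedge\ \sigma\ \wedge\ \mathbf F(\mathit{last}_{i-1}\wedge m_{\delta',i-1})\ \wedge\ \mathbf T_z\,\mathit{last}_{i-2}\ \wedge\ \mathbf F(\mathit{last}_{i-2}\wedge\mathbf J_e\,m_{\delta,i})\tag{5}$$
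over all $i\in\mathbb Z_4$, all $\delta=(q,\sigma,z,e,q')\in\Delta$, and all $\delta'\in\Delta\cup\{\delta_0\}$ with target $q$. The four spine operators occur only positively in $\mathit{step}$.

**Lemma 6.** Let $t\ge1$, and let $\rho$ be a run of length $t-1$ on the word of the spine. Suppose the spine carries all marks of $\rho$ and at most one more. Then the linear reading of $\mathit{step}$ holds at $s_t$ if and only if the marks are exactly those of an extension of $\rho$ by one step.

*Proof.* Phases are taken modulo 4. By (4), the last marks of $\rho$ with phases $t-2$ and $t-1$ lie at $x_{t-2}\ge t$ and $x_{t-1}>t$. Each is the only mark of $\rho$ with its phase at that state. All marks of $\rho$ with phase $t$ lie before $x_{t-2}$.

If the marks are those of an extension, then (5) holds with $i=t$, $\delta'=\delta_{t-1}$ and $\delta=\delta_t$.

Conversely, suppose (5) holds. Then $i=t$. The final conjunct gives the index $x\ge x_{t-2}$ of the last mark of phase $t-2$, and a mark $(\delta,t)$ at an index $y>x$. This mark cannot belong to $\rho$, so it is the one additional mark.

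The marks of phases $t-1$ and $t-2$ are therefore those of $\rho$. It follows that $x=t+c_{t-2}$ and $\delta'=\delta_{t-1}$. The conjuncts $\sigma$ and $\mathbf T_z\mathit{last}_{i-2}$ show that $\delta$ has the correct letter and test. Put $c_t=y-t-2$. By the definition of $\mathbf J_e$, this value agrees with the effect of $\delta$. It is non-negative because $(z,e)\ne(0,-1)$. Thus $(\delta,c_t)$ extends $\rho$. ∎

**The Reduction.** Put $\mathit{ok}:=\mathit{clk}_0\vee \mathit{step}$ and
$$\mathit{Run}:=\heartsuit\big(\neg \mathit{sp}\ \ \mathsf R\ \ (\mathit{out}\vee(\mathit{ok}\wedge\mathbf G\Diamond \mathit{sp}))\big).$$
The player has to extend a run for as long as the traveller stays on the spine.

**Lemma 7.** Let $(\mathcal M,s_0)$ be any model of $\mathit{Line}\wedge\mathbf G\Diamond \mathit{sp}$. If the machine has an infinite run on the word of its spine, then $(\mathcal M,s_0)\models \mathit{Run}$.

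*Proof.* Fix such a run. When the traveller is at $s_{t-1}$, the player changes the pair given by Lemma 5 that creates the mark of step $t$, provided this is a legal move. In all other situations the player does nothing.

By (4), different steps use different pairs. Spine edges are never removed, so seriality is preserved and these moves are legal while the traveller follows the spine. By (L1) and Lemma 6, $\mathit{ok}\wedge\mathbf G\Diamond \mathit{sp}$ holds at each $s_t$ that the traveller reaches in this way.

If the traveller leaves the spine, the first state reached satisfies $\mathit{out}$, and the obligation is released. In SCL this is immediate. In SDL, that state satisfied $\mathit{out}$ initially by $\mathit{Line}$. Moreover, $\mathit{out}$ depends only on edges into spine states, and none of those has changed. ∎

For the converse we choose the models. Given an infinite word $w$, start with a path $s_0\to s_1\to\cdots$ that carries the correct clocks and the word $w$. The letter at $s_0$ is arbitrary. Extend it in one of three ways.

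- $\mathcal T_w$, for SDL. For each $t$ and $\gamma$, attach to $s_t$ a fresh infinite path of $\gamma$-states. Spine edges cost 2, and all other pairs cost 1.
- $\mathcal U_w$, for SDL. For each $t$ and $\gamma$, add a fresh $\gamma$-state with edges to and from $s_t$. All pairs cost 1.
- $\mathcal P_w$, for SCL. Attach to $s_0$ one infinite path whose first state is unlabelled and whose later states cycle through the colours. All pairs cost 1.

Thus $\mathcal T_w$ is a tree, $\mathcal U_w$ is unit-cost, and $\mathcal P_w$ is both.

**Lemma 8.** Each of these models satisfies $\mathit{Line}\wedge\mathbf G\Diamond \mathit{sp}$ at $s_0$. If it also satisfies $\mathit{Run}$, then the machine has an infinite run on $w$.

*Proof.* For the first claim, only $\mathit{mk}$ needs checking. Its positive conjuncts hold at $s_t$ by marking $s_{t+1}$. For $\neg\heartsuit\mathsf X\,\mathit{out}$, note that $s_{t+1}$ fails $\mathit{out}$, and that the edge $s_t\to s_{t+1}$ can be removed only in $\mathcal U_w$. If it is removed there, each remaining successor points back to $s_t$, which now has no spine successor. These successors therefore fail $\mathit{out}$ as well.

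Now fix a strategy witnessing $\mathit{Run}$. We build a compatible play with the following invariant. After $t$ rounds, the traveller has visited $s_0,\dots,s_t$, the spine edges from $s_t$ onwards are present, and the marks are those of a run of length $t$. This holds for $t=0$.

The next move cannot remove $s_t\to s_{t+1}$. Otherwise, as just seen, the traveller would reach a state satisfying neither $\mathit{out}$ nor $\mathit{ok}$. So let the traveller move to $s_{t+1}$, where $\mathit{step}\wedge\mathbf G\Diamond \mathit{sp}$ must hold. The second conjunct excludes the removal of a later spine edge. The move has created at most one mark, so (L2) and Lemma 6 extend the run by one step.

Continuing forever gives an infinite run on $w$. ∎

*Proof of Theorem 2.* Consider
$$\Phi:=\mathit{Line}\wedge\mathbf G\Diamond \mathit{sp}\wedge\neg \mathit{Run},$$
which is computable from the machine. If the machine is universal, $\Phi$ has no model, by Lemma 7. Otherwise, choose a word $w$ with no infinite run. By Lemma 8, the SDL version of $\Phi$ holds in $\mathcal T_w$ and $\mathcal U_w$, and the SCL version holds in $\mathcal P_w$. Lemma 4 now gives $\Sigma^1_2$-hardness over all three classes. SUL contains both logics, so it inherits the lower bound.

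The upper bound is Lemma 9 in the Technical Appendix. ∎

The $\Sigma^1_2$ lower bound also rules out infinitary calculi. Call a proof system *effective* if its axioms and rule instances are computably enumerated, with the possibly infinite list of premises computable from the instance.

**Corollary 1.** None of SDL, SCL and SUL has an effective proof system that is sound and complete for validity over all models.

*Proof.* A formula is derivable exactly when it belongs to every set that contains the axioms and is closed under the rules. This is a $\Pi^1_1$ condition, whereas validity is $\Pi^1_2$-complete. ∎

**Finite Models.** On a finite spine, we release the player shortly before the marks run out of room.

**Theorem 3.** For each of SDL, SCL and SUL, satisfiability over finite models is $\Sigma^0_1$-complete.

*Proof.* Finite models can be enumerated and checked using Lemma 1, which gives the upper bound. For hardness, take a simple machine and put
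$$\mathit{near}:=\mathbf F\big((\mathit{clk}_0\vee m_0\vee m_1\vee m_2\vee m_3)\wedge\neg\mathbf N^4\top\big),$$
$$\mathit{Run}':=\heartsuit\big((\neg \mathit{sp}\vee \mathit{near})\ \mathsf R\ (\mathit{out}\vee \mathit{ok})\big).$$
By Lemma 4, it suffices to show that $\mathit{Line}\wedge\neg \mathit{Run}'$ has a finite model exactly when the machine has no infinite run.

Suppose there is an infinite run. Take any finite model of $\mathit{Line}$, with spine $s_0,\dots,s_\ell$, and use the strategy from Lemma 7. If $\mathit{near}$ fails at $s_0$, the spine is long enough to carry the initial marks. If it fails at $s_{t-1}$, then $x_{t-2}+4\le\ell$, and so $x_t\le x_{t-2}+3<\ell$. The next mark thus fits on a state that has a spine successor, and the move is legal. The proof of Lemma 7 applies until release, so $\mathit{Run}'$ holds.

Suppose there is no infinite run. The tree of runs is finitely branching, so by König's lemma there is a $T$ with no run of length $T$. Take a spine $s_0,\dots,s_\ell$ with $\ell=2T+6$, and give $s_\ell$ an edge to an unlabelled looping state. Add one looping state of each colour. Pairs from the spine to the coloured states cost 1, and are edges for SDL and non-edges for SCL. All other pairs cost 2.

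This model satisfies $\mathit{Line}$, and the only non-empty moves create marks. The marks of a run of length $t\le T$ have indices at most $2t+2\le\ell-4$, so they do not trigger $\mathit{near}$. If $\mathit{Run}'$ held, a traveller following the spine would produce a run of length $T$, by (L1) and Lemma 6. Hence $\mathit{Run}'$ fails. ∎

**Trees.** CTL cannot distinguish a model from its tree unfolding. For the present logics, unfolding destroys the decidability of model checking. We let the edges of an unfolding keep their costs, and give non-edges cost 1.

**Corollary 2.** For each of the three logics, it is undecidable whether a given formula holds in the tree unfolding of a given finite pointed model.

*Proof.* For a simple machine and its only word $w$, the trees $\mathcal T_w$ and $\mathcal P_w$ are unfoldings of finite models computable from the machine. By Lemmas 7 and 8, they satisfy $\mathit{Run}$ exactly when the machine has an infinite run. Apply Lemma 4. ∎

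The formula $\Phi$ contains a single until or release operator with a positive budget. On the trees used above, this one operator makes the difference between decidability and $\Sigma^1_2$-completeness.

**Proposition 1.** Consider formulas in which until and release occur only with zero budgets. Their satisfiability is decidable over trees for SDL, and over unit-cost trees for SCL and SUL.

*Proof.* By Lemma 9, countable trees suffice. Evaluating such a formula changes boundedly many pairs, which can be named by first-order variables. CTL operators over the changed relation are definable in monadic second-order logic. In SDL only the costs of edges matter. They can be capped at one more than the largest budget and stored as labels on the targets of the edges. The claim follows from Rabin's theorem that the monadic second-order theory of countable trees is decidable [18]. ∎

## 5 Related Work

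**Obstruction Logics.** OL is due to Catta, Leneutre and Malvone [7]. The closest work to ours is [6], which defines SDL, SCL and SUL and poses the questions answered here. Its separation of SDL from OL lets the demon accumulate removals while the traveller walks along a path. Case 1 of Lemma 3 uses the same effect, here to limit what SUL can distinguish. We know of no earlier classification of satisfiability for these logics.

**Sabotage and Update Logics.** Satisfiability is undecidable for sabotage modal logic [14] and for other relation-changing modal logics, including those that add edges [3]. These logics translate into first-order logic. Their satisfiability problems are therefore in $\Pi^0_1$, and are decidable over trees by [18]. Theorem 2 shows that both properties fail for the logics of [6]. Miller and Moss [15] obtained $\Sigma^1_1$-completeness for iterated relativisation, which removes states. Gierasimczuk and Thoft [10] analyse sabotage games in ATL$^*$ and discuss a variant with an angel.

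**Strategic Reasoning.** Pshenitsyn [17] showed that satisfiability for Strategy Logic is equivalent to true second-order arithmetic, and drew the conclusion about $\omega$-rules that we draw in Corollary 1. His reduction uses explicit strategy variables. The logics considered here have only ATL-style modalities.

**Infinite Computations.** Our source of $\Pi^1_2$-hardness is Finkel's theorem [9], which builds on Castro and Cucker [5]. Replacing a recurrence condition by a guessed deadline goes back to work on fairness [2]. Representing a counter by the distance between two heads is also classical. Our reduction adds a way to enforce this representation with one irreversible change per round, and to define a suitable line inside an arbitrary model. The upper bound adapts the Löwenheim–Skolem argument for fixed-point logic (see [12]).

## 6 Discussion

We have determined the complexity of satisfiability for SDL, SCL and SUL, and shown that none of them subsumes OL. Both results depend on how the budget of a round is spent. In Section 4, the formula can force the player to spend it on a visible mark, which leaves nothing for cheating. In Section 3, the models hide changes from all subformulas, so no such control is available.

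Some questions remain. The separation from SUL uses non-edges that are too expensive to add, and we do not know whether it holds over unit-cost models. For SDL, we proved hardness over trees and over unit-cost models separately, and did not treat their intersection. Finally, our counters need changes arbitrarily far ahead of the traveller. Bounding this distance is a natural way to look for decidable fragments larger than that of Proposition 1.

## Technical Appendix

For a model $\mathcal M$, let $\mathrm{Pos}(\mathcal M)$ be the set of positions whose model arises from $\mathcal M$ by changing finitely many pairs. Such a position is given by a finite set of pairs and a state. Costs are positive, so moves are finite and plays never leave $\mathrm{Pos}(\mathcal M)$.

*Proof of Lemma 1.* The next-time clause is the definition. Compute the extremal solutions of (1) and (2) by transfinite iteration on $\mathrm{Pos}(\mathcal M)$.

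Inside the least solution of (1), wherever $\psi$ fails, the coalition chooses a move that lowers the stage at which the position was added. Inside the greatest solution of (2), wherever $\varphi$ fails, it chooses a move that stays inside. These strategies are memoryless and succeed against all replies.

Now start outside the relevant solution, and fix any strategies for the coalition, possibly with recall. For (1), there are replies that keep the play outside for as long as $\varphi$ holds, and $\psi$ is false at every position outside. For (2), wherever $\psi$ holds, $\varphi$ fails and some reply lowers the stage at which the position was discarded. This leads to a position where $\psi$ fails. In both cases we obtain a violating play.

If the coalition's strategies are memoryless, the replies can be made memoryless too. When a finite prefix witnesses the violation, cut the loops out of that prefix. Otherwise we are in case (1) and $\psi$ never holds. The play then either has no repeated position, or can be replaced by repeating its first loop forever. ∎

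**Lemma 9.** If a SUL formula $\varphi$ holds at $(\mathcal M,s)$, then it holds at $s$ in the restriction of $\mathcal M$ to some countable set of states. The restriction can be chosen to be a tree if $(\mathcal M,s)$ is one. Satisfiability over each class in Theorem 2 is in $\Sigma^1_2$.

*Proof.* A *certificate* assigns a set $T_\chi\subseteq\mathrm{Pos}(\mathcal M)$ to each subformula $\chi$ of $\varphi$. It also assigns a well-founded relation $<_\chi$ on $\mathrm{Pos}(\mathcal M)$ to each until or release subformula. The sets must obey the atomic, Boolean and next-time clauses, and equations (1) and (2). We impose two further conditions.

- If $\chi=\mathsf Q(\alpha\,\mathsf U\,\beta)$, then each $x\in T_\chi\setminus T_\beta$ has a $C$-move under which every reply leads to some $y\in T_\chi$ with $y<_\chi x$.
- If $\chi=\mathsf Q(\alpha\,\mathsf R\,\beta)$, then at each $x\in T_\beta\setminus T_\chi$, every $C$-move has a reply leading to some $y\notin T_\chi$ with $y<_\chi x$.

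The truth sets form a certificate, with the relations given by the stages of the fixed-point iterations. Conversely, by well-founded induction, the two conditions force $T_\chi$ to be the least or the greatest solution, respectively. By Lemma 1 and induction on $\chi$, every certificate has $T_\chi=[\![\chi]\!]$.

Fix a certificate on $\mathcal M$. At each position, its conditions involve finitely many statements of the form "some $C$-move leads into $Z$ under every reply", where $Z$ may depend on the position. Say that a position or move is *over* $S'$ if it mentions only states in $S'$. Choose a countable set $S'\ni s$ with the following closure properties.

1. If $u\in S'$ has a successor after finitely many pairs in $S'\times S'$ are changed, then it has one in $S'$.
2. For each position over $S'$ and each true statement of the above form, some witnessing move is over $S'$.
3. For each position over $S'$, each false statement of that form, and each $C$-move over $S'$, some refuting reply is over $S'$.
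4. If $(\mathcal M,s)$ is a tree, then $S'$ is closed under parents.

Such a set is obtained by adding witnesses in $\omega$ stages, countably many at each stage.

Let $\mathcal M'$ be the restriction of $\mathcal M$ to $S'$. By property 1 it is serial, and its positions and legal moves are exactly those of $\mathcal M$ that are over $S'$. By properties 2 and 3, all the statements above keep their truth values. Well-foundedness is preserved under restriction. So the certificate restricts to a certificate on $\mathcal M'$, and $(\mathcal M',s)\models\varphi$. Restriction preserves unit costs, and property 4 preserves trees.

Thus $\varphi$ is satisfiable over one of the three classes exactly when there is a countable model in that class with a certificate whose set $T_\varphi$ contains the initial position. The model and the certificate can be coded by one subset of $\mathbb N$, with positions and moves coded by numbers. All conditions on this code are arithmetical except well-foundedness, which is $\Pi^1_1$. Satisfiability is therefore in $\Sigma^1_2$. ∎
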